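\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Poc}{Poc}
\DeclareMathOperator{\Av}{Av}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}

\title{Slicing up decision boundaries:\\ heat content, planar pockets and dimension-free hitting bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Georgiev, Franken and Mukherjee proposed Brownian hitting probabilities as a probe for the fine geometry of decision boundaries. We show that, in any dimension, these probabilities are controlled by random \emph{two-dimensional} slices. First, we prove an isoperimetric inequality for the heat content of an arbitrary compact set. The bound has three terms: the volume, $1+\eta$ times the heat emitted by a flat boundary of the same area, and a multiple of the mean number of connected components (``pockets'') of a planar slice. No constant depends on the dimension, and no regularity is assumed. A boundary can therefore be appreciably hotter than a flat one only if its planar slices contain many small pockets.

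Second, we bound the probability that Brownian motion started at a given data point hits a closed set in terms of the probability that a triangle spanned by three noisy copies of the point meets it. The method yields dimension-free bounds on Brownian attacks against ReLU networks and polynomial classifiers, with optimal dependence on the degree.
\end{abstract}

\section{Introduction and background}

A decision boundary in several thousand dimensions has to be studied indirectly. A common approach is to plot planar cross-sections \cite{Fawzi,Ford}. Georgiev, Franken and Mukherjee \cite{GFM} instead release Brownian particles from data points and record how often they hit the boundary. Equivalently, they keep the boundary hot and measure the temperature at the data. They find that robustly trained networks do not behave like hyperplanes in this experiment, and attribute the difference to small ``wiggles and pockets''. Their curvature estimates assume that the boundary lies on one side of a tangent hyperplane. The underlying question remains: \emph{what geometry can make a general boundary hotter than a flat one?}

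We prove that the answer is pockets, and that they can be seen in planar cross-sections. Let $H_A(t)$ be the total heat at time $t$ when a compact set $A\subset\R^n$ is held at temperature $1$. Our main result states that
\begin{equation}\label{eq:main}
H_A(t)\ \le\ \Vol(A)+(1+\eta)\sqrt{\frac{2t}{\pi}}\,\Per(A)+C_\eta\, t\,\Poc(A).
\end{equation}
Here $\Per(A)$ is the perimeter, measured by counting components on random lines, and $\Poc(A)$ is the corresponding count on random planes. The factor $\sqrt{2t/\pi}$ is exactly the heat emitted by a unit area of flat boundary. The constant $C_\eta$ depends on $\eta$ alone. Although a Brownian path spans all $n$ dimensions, slices of dimension three or more do not appear.

\paragraph{Background on heat content} The quantity $H_A(t)$ is also the expected volume of the Wiener sausage of $A$. Its two asymptotic regimes are classical. As $t\to0$, for smooth domains, it is governed by volume, area and mean curvature, with an error depending on the regularity of the boundary \cite{BLG}. As $t\to\infty$, for $n\ge3$, it grows like $t$ times the Newtonian capacity \cite{Spitzer64}. Area alone cannot bound the emitted heat, since a small ball has much more capacity than area. In the plane, topology supplies the missing information, through Sz.-Nagy's bound on parallel sets \cite{Nagy}. We know of no earlier inequality of the form (\ref{eq:main}) for $n\geq3$.

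\paragraph{Background on slicing} Mean component counts of slices are Vitushkin's variations. They bound covering numbers and volumes of tubes \cite{YC}. Bounds of this type are known for algebraic sets \cite{BL,ZK} and for decision boundaries of smooth networks \cite{LL}. They depend on $n$, and a tube estimate for general sets has to involve slices of every dimension up to $n$. For example, a finite subset of $\R^3$ has tubes of positive volume, although the right side of (\ref{eq:main}) vanishes. Thus (\ref{eq:main}) is not a tube estimate in disguise, even for fixed $n$.

\paragraph{Additional related work} The closest precedent is the bound on capacity by the mean volume of projections of codimension two, which comes from Kaufman's energy method \cite{Kaufman,Mattila}. It implies the limit $t\to\infty$ of (\ref{eq:main}). Our second-moment arguments descend from that method and from \cite{BPP}. We count components in an arrangement as Warren did \cite{Warren}. The passage from random walks to cycles of permutations is modelled on Spitzer's combinatorial lemma \cite{Spitzer56} and its interpretation through Weyl chambers \cite{KVZ}. Kane \cite{Kane} used one-dimensional slices to obtain the optimal dimension-free bound on the Gaussian noise sensitivity of polynomial classifiers. His theorem concerns the two endpoints of a perturbation; Theorem \ref{thm:nets} is a counterpart for the whole path.

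\section{Contributions, context and paper outline}

Our results are the following.
\begin{enumerate}
\item We prove (\ref{eq:main}) for all compact sets, times and dimensions $n\geq 2$ (Theorem \ref{thm:main}). Heat exceeding the flat value by a fixed factor forces small planar pockets (Corollary \ref{cor:pockets}).
\item We prove a pointwise, dimension-free comparison between Brownian paths and random triangles (Theorem \ref{thm:triangle}).
\item We bound Brownian attacks on polynomial and ReLU classifiers independently of the input dimension and of the weights (Theorem \ref{thm:nets}).
\item We extend P\'olya's eigenvalue bound, up to a universal constant, to general domains in all dimensions (Corollary \ref{cor:eigen}).
\end{enumerate}
Our bound on $C_\eta$ is too large for numerical certification, and we do not know whether $\eta=0$ is admissible. Also, (\ref{eq:main}) concerns heat integrated over starting points. At a single point our comparison holds up to a universal factor.

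The paper is arranged as follows.
\begin{itemize}
\item (Section \ref{sec:ideas}) Definitions, the main inequality, the idea of its proof, and model cases.
\item (Section \ref{sec:attacks}) Estimates at a single data point.
\item (Section \ref{sec:eigen}) The eigenvalue bound.
\item (Appendix) Complete proofs.
\end{itemize}

\section{Motivation and main ideas}\label{sec:ideas}

\subsection{Geometry seen through random slices}

\paragraph{Notation} Throughout, $n\ge2$, $(B_u)$ is a standard Brownian motion in $\R^n$ started at $0$, and $g,g_1,g_2,\dots$ are independent standard Gaussian vectors. For a closed set $A$ put
\[
\psi_A(x,t)=\Prob\left[\,x+B_u\in A\text{ for some }u\in[0,t]\,\right],\qquad H_A(t)=\int_{\R^n}\psi_A(x,t)\,dx .
\]
For a continuous classifier $f:\R^n\to\R^k$, the decision boundary $\mathcal N$ is the set where the largest coordinate of $f$ is attained at least twice. One may take for $A$ a compact part of $\mathcal N$ or of an error set. We write $b_0(Z)\in\{0,1,\dots,\infty\}$ for the number of connected components of $Z$. The letters $c,C$ denote positive universal constants that may change between occurrences.

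\begin{dfn}\label{def:counts}
Let $A\subset\R^n$ be compact. For $j\in\{1,2\}$ and linearly independent vectors $v_1,\dots,v_j$ spanning $L$, set
\[
w(v_1,\dots,v_j)=|v_1\wedge\dots\wedge v_j|\int_{L^\perp}b_0\big(A\cap(y+L)\big)\,dy .
\]
The \textbf{perimeter} and the \textbf{pocket count} of $A$ are
\[
\Per(A)=\sqrt{2\pi}\,\Exp w(g_1),\qquad \Poc(A)=\Exp w(g_1,g_2).
\]
We define $\Poc(A,\rho)$ in the same way, counting only components that fit in a translate of the parallelogram with sides $\rho g_1,\rho g_2$.
\end{dfn}

By Crofton's formula, $\Per(A)$ is the surface area when $A$ is a smooth domain. For a piece of hypersurface it is twice the area, since both sides count. For $n=2$ we have $\Poc(A)=b_0(A)$.

\subsection{An isoperimetric inequality for heat}

\begin{thm}\label{thm:main}
For every $\eta\in(0,1]$ there is a constant $C_\eta\le\exp(C/\eta^2)$ such that, for all $n\ge2$, all compact $A\subset\R^n$ and all $t>0$,
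\[
H_A(t)\le\Vol(A)+(1+\eta)\sqrt{\frac{2t}{\pi}}\,\Per(A)+C_\eta\,t\,\Poc(A).
\]
\end{thm}

Large components of a slice can be charged to the perimeter, which gives the following.

\begin{cor}\label{cor:pockets}
For every $\eta\in(0,1]$ there is $L_\eta$, depending only on $\eta$, such that
\[
H_A(t)-\Vol(A)\ge(1+\eta)\sqrt{\frac{2t}{\pi}}\Per(A)
\quad\Longrightarrow\quad
\Poc\big(A,L_\eta\sqrt t\big)\ge\frac{H_A(t)-\Vol(A)}{L_\eta\,t}.
\]
\end{cor}

Since $|g_i|\approx\sqrt n$, these pockets are no larger than a multiple of the scale $r=\sqrt{nt}$ at which the measurements in \cite{GFM} are made.

\paragraph{Isocapacitory saturation} For $n\geq3$, \cite{GFM} defines $\tau=\psi_A^{n/(n-2)}/\mu$, where $\mu(x,r)$ is the fraction of the ball $B(x,r)$ occupied by the error set $A$. We have $\tau\mu\le\psi_A$ and $\int\mu\,dx=\Vol(A)$. Hence, if $\Vol(A)>0$, the $\mu$-weighted mean of $\tau$ is at most the right side of (\ref{eq:main}) divided by $\Vol(A)$.

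\subsection{Why two dimensions suffice}

\paragraph{From paths to patches} For two random points of a planar region, the \emph{squared} distance has bounded density. A flat Gaussian patch therefore has no more close pairs of points than a Brownian path, along which mean squared distance is proportional to elapsed time. A second-moment argument shows that the path may be replaced by sample points carrying parallel patches. This loses a constant factor. To remove the loss we prove the comparison \emph{relative to an arbitrary obstacle} (Proposition \ref{prop:patch}). Adding independent patches one at a time then gives a telescoping sum, so $M$ patches detect all but a fraction $O(1/M)$ of the hits.

\paragraph{From patches to pockets} The sample points are the vertices of a simplex. The simplices obtained by permuting the increments tile a cube, and cubes tile space. Counting components in these tilings produces exactly the flat constant in front of the perimeter. It also produces slices of all dimensions. We eliminate those by first discarding the part of $A$ outside the two-skeleton of the tiling (Proposition \ref{prop:walk}).

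\subsection{Model decision boundaries: balls, wiggles and dust}

\paragraph{Balls} A ball of radius $a$ has $\Poc=(n-1)\omega_{n-2}a^{n-2}$, where $\omega_j$ is the volume of the unit $j$-ball. In $\R^3$, Spitzer's formula \cite{Spitzer64} reads
\[
H_A(t)=\tfrac43\pi a^3+4a^2\sqrt{2\pi t}+2\pi at=\Vol(A)+\sqrt{2t/\pi}\,\Per(A)+\tfrac\pi2\,t\Poc(A).
\]
So the coefficients $1$ and $\sqrt{2t/\pi}$ cannot be lowered. For $n\ge3$, the ratio $H_A(t)/t$ tends to $\frac12(n-2)n\omega_na^{n-2}=\pi\frac{n-2}{n-1}\Poc(A)$. The third term is therefore necessary, it is correctly normalized in $n$, and $C_\eta\ge\pi$. We leave open whether (\ref{eq:main}) holds with $\eta=0$ and constant $\pi$.

\paragraph{Wiggles} A connected planar curve has $\Poc=1$, however large its total curvature. A long wiggly curve thus emits, per unit length, essentially no more heat than a line.

\paragraph{Dust} For $n\ge3$, a finite set has $\Vol=\Per=\Poc=0$ and may still come close to every data point. Neither heat nor planar slices can exclude adversarial examples of this kind.

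\section{Brownian attacks at a data point}\label{sec:attacks}

\paragraph{Three noisy copies} Let $\triangle_\sigma(x)$ be the filled triangle with vertices $x+\sigma g_1$, $x+\sigma g_2$, $x+\sigma g_3$.

\begin{thm}\label{thm:triangle}
For every closed $A\subset\R^n$, every $x\notin A$ and every $t>0$,
\[
\psi_A(x,t)\le C\int_0^{\sqrt{3t}}\Prob\left[\triangle_\sigma(x)\cap A\neq\emptyset\right]\frac{d\sigma}{\sigma}.
\]
\end{thm}

Thus a classifier that is stable under mixing three noisy copies of $x$, across noise levels, is stable under Brownian attacks at $x$. Two copies are not enough. For a ball of radius $a\to0$ in $\R^3$ at unit distance from $x$, the left side has order $a$, while the integral with segments in place of triangles has order $a^2$.

\paragraph{Polynomials and networks} Say that a closed set $A$ has \textbf{slice complexity} at most $K\geq1$ if it has at most $K$ components in every segment and at most $K^2$ in every parallelogram.

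\begin{thm}\label{thm:nets}
Let $A\subset\R^n$ be a closed set of measure zero and slice complexity at most $K$. Let $\sigma$ be independent of $g$, with $\log\sigma$ uniform on $[\log\sigma_0,\log2\sigma_0]$. Then, for all $x\in\R^n$ and $t>0$,
\[
\Exp\psi_A(x+\sigma g,t)\le C\,K\,\frac{\sqrt t}{\sigma_0}.
\]
One may take $K=3d$ for the zero set of a nonconstant polynomial of degree $d$. One may take $K=k^2\prod_l(n_l+1)$ for the decision boundary of a $k$-class ReLU network with hidden widths $n_l$, provided that it has measure zero.
\end{thm}

The order $d\sqrt t/\sigma_0$ is attained, for $\sqrt t\le\sigma_0/d$, by $d$ parallel hyperplanes near $x$ with spacing $\sigma_0/d$. The noise level has to be random. For fixed $\sigma$ and $t$, the sphere of radius $\sqrt{n(\sigma^2+t/2)}$ about $x$ is hit with probability tending to $1$ as $n\to\infty$.

\section{Eigenvalue bounds in terms of pockets}\label{sec:eigen}

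The first Dirichlet eigenvalue $\lambda_1(\Omega)$ of $-\Delta$ measures how quickly Brownian motion leaves a decision region $\Omega$. P\'olya \cite{Polya} proved that for convex planar domains it is at most $\pi^2/4$ times the squared ratio of perimeter to area. Removing many tiny balls shows that no such bound holds for general domains. Planar pockets account for the failure in every dimension.

\begin{cor}\label{cor:eigen}
For every nonempty bounded open $\Omega\subset\R^n$ with $\Vol(\partial\Omega)=0$,
\[
\lambda_1(\Omega)\le C\left[\left(\frac{\Per(\partial\Omega)}{\Vol(\Omega)}\right)^2+\frac{\Poc(\partial\Omega)}{\Vol(\Omega)}\right].
\]
\end{cor}

\appendix

\section{Appendix A: components, patches and heat content}

Fix a compact set $A\subset\R^n$ and write $w_1=\Exp w(g_1)$, $w_2=\Exp w(g_1,g_2)$. Thus $\sqrt{2t/\pi}\Per(A)=2\sqrt t\,w_1$ and $\Poc(A)=w_2$. In proving Theorem \ref{thm:main} we may assume that both are finite. The function $b_0$ is lower semicontinuous on compact sets in the Hausdorff metric, which gives the measurability needed below.

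\subsection{Cutting compact sets}

We begin with the form of Warren's counting argument \cite{Warren} that we need.

\begin{lem}\label{lem:cut}
Let $Z$ be a compact subset of a Euclidean space.
\begin{enumerate}
\item[(i)] If $Z=U\cup V$ with $U,V$ closed, then $b_0(Z)\le b_0(U)+b_0(V)\le b_0(Z)+b_0(U\cap V)$.
\item[(ii)] Let $h$ and $c_1\le\dots\le c_m$ be continuous functions on $Z$, and put $c_0=-\infty$, $c_{m+1}=\infty$. Then
\[
\sum_{i=0}^mb_0(\{c_i\le h\le c_{i+1}\})\le b_0(Z)+\sum_{i=1}^mb_0(\{h=c_i\}).
\]
\item[(iii)] If $Z\subset\R^{N+r}$, then, summing over permutations $\pi$ of $\{1,\dots,N\}$,
\[
\sum_\pi b_0\big(Z\cap\{z_{\pi(1)}\ge\dots\ge z_{\pi(N)}\}\big)\le\sum_\pi b_0\big(Z\cap\{z_i=z_{\pi(i)}\text{ for all }i\le N\}\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The space $\mathcal C(Z)$ of locally constant real functions has dimension $b_0(Z)$, and the sequence $0\to\mathcal C(Z)\to\mathcal C(U)\oplus\mathcal C(V)\to\mathcal C(U\cap V)$ is exact.

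(ii) Apply (i) to $U=\{h\le c_i\}$ and $V=\{c_i\le h\le c_{i+1}\}$ for $i=1,\dots,m$ in turn.

(iii) Use induction on $N$, the case $N\le1$ being trivial. Let $P$ be the closed chamber given by an ordering of $z_1,\dots,z_{N-1}$. By (ii) with $h=z_N$, the $N$ chambers refining $P$ contribute at most
\[
b_0(Z\cap P)+\sum_{i<N}b_0(Z\cap\{z_N=z_i\}\cap P).
\]
Sum over $P$ and apply the induction hypothesis to $Z$ and to each $Z\cap\{z_N=z_i\}$. Every permutation of $N$ letters arises exactly once from a permutation of $N-1$ letters, by fixing $N$ or by inserting it after some $i$ in a cycle. This gives the right side.
\end{proof}

Suppose $Z$ lies in a plane that is divided into closed cells by two families of equally spaced parallel lines. Apply (ii) to $Z$ and the first family, then to each resulting strip, and then to each line of the second family. We get
\begin{equation}\label{eq:grid}
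\sum_{\text{cells }P}b_0(Z\cap P)\le b_0(Z)+\sum_{\text{lines }\ell}b_0(Z\cap\ell)+\#\{\text{grid nodes in }Z\}.
\end{equation}

\begin{lem}\label{lem:par}
For linearly independent $u,v\in\R^n$,
\begin{align*}
\int b_0\big(A\cap(x+[0,u])\big)\,dx&\le\Vol(A)+w(u),\\
\int b_0\big(A\cap(x+[0,u]+[0,v])\big)\,dx&\le\Vol(A)+w(u)+w(v)+w(u,v).
\end{align*}
\end{lem}

\begin{proof}
Let $L$ be the span of $u,v$. Apply (\ref{eq:grid}) to $A\cap(x+L)$ and the grid with nodes $x+\Z u+\Z v$. Integrating over $x\in[0,u]+[0,v]+L^\perp$ gives the second inequality. The first follows in the same way from Lemma \ref{lem:cut}(ii).
\end{proof}

\subsection{The two-skeleton of a cube}

Let $\Sigma_d\subset\R^d$ be the set of points whose coordinates have at most two distinct nonzero fractional parts. It is closed, and invariant under integer translations and permutations of coordinates. Given $\xi_1,\dots,\xi_d\in\R^n$ and a compact $P\subset\R^d$, put
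\[
\varphi(P)=\int_{\R^n}b_0\Big(\Big\{z\in P\cap\Sigma_d:\ x+\sum_iz_i\xi_i\in A\Big\}\Big)\,dx .
\]
The functional $\varphi$ is invariant under integer translations of $P$, and it inherits the inequalities of Lemma \ref{lem:cut}. For $I\subset\{1,\dots,d\}$ write $\xi_I=\sum_{i\in I}\xi_i$, and let $1_I\in\R^d$ be the indicator vector.

\begin{lem}\label{lem:cube}
Suppose that $\xi_I,\xi_J$ are linearly independent for all disjoint nonempty $I,J$, and that all the numbers $w(\xi_I)$ and $w(\xi_I,\xi_J)$ are finite. Then, summing over unordered pairs of such sets,
\[
\varphi([0,1]^d)\le\Vol(A)+\sum_iw(\xi_i)+\sum_{\{I,J\}}2^{d-|I|-|J|}\,w(\xi_I,\xi_J).
\]
\end{lem}

\begin{proof}
Fix an integer $L\geq 1$. If $P$ is a box whose $i$th factor is $\{0\}$, then Lemma \ref{lem:cut}(ii) and translation invariance give
\[
L\,\varphi(P+[0,e_i])\le\varphi(P+[0,Le_i])+(L-1)\varphi(P).
\]
Using this in each coordinate in turn,
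\begin{equation}\label{eq:expand}
\varphi([0,1]^d)\le\sum_{S\subset\{1,\dots,d\}}L^{-|S|}\varphi([0,L]^S),
\end{equation}
where the coordinates outside $S$ are zero. The empty set contributes $\Vol(A)$. By Lemma \ref{lem:par}, the set $\{i\}$ contributes at most $w(\xi_i)+\Vol(A)/L$.

Let $|S|\ge2$. Triangulate each unit cube of $[0,L]^S$ according to the order of the coordinates. The set $\Sigma_d\cap[0,L]^S$ is the union of the two-dimensional faces. Each has the form
\[
z+\{a1_I+b1_J:\ 0\le b\le a\le1\},
\]
with $z\in\Z^S$ and $I,J\subset S$ disjoint and nonempty. Such a triangle is half of a parallelogram contained in $\Sigma_d$. By Lemma \ref{lem:cut}(i), its $\varphi$-value is at most that of the parallelogram plus that of the diagonal. By Lemma \ref{lem:par} this is bounded independently of $z$.

Fix an integer $m\geq1$, and tile each of the planes $z+\R1_I+\R1_J$ by lattice parallelograms with sides $m1_I,m1_J$. For a given pair $\{I,J\}$, at most $(L+1)^{|S|}/m^2$ tiles lie in $[0,L]^S$, because the half-open tiles are disjoint and contain $m^2$ lattice points each. These tiles cover all the triangles, except for $O(L^{|S|-1})$ near the relative boundary of the cube; here $m$ and $d$ are fixed. Subadditivity of $\varphi$ and Lemma \ref{lem:par} give
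\[
\limsup_{L\to\infty}\frac{\varphi([0,L]^S)}{L^{|S|}}\le\sum_{\{I,J\}:\,I,J\subset S}\left(w(\xi_I,\xi_J)+\frac{w(\xi_I)+w(\xi_J)}m+\frac{\Vol(A)}{m^2}\right).
\]
Let $m\to\infty$ and substitute in (\ref{eq:expand}). Each pair $\{I,J\}$ occurs for $2^{d-|I|-|J|}$ sets $S$.
\end{proof}

\subsection{Random walks carrying parallelograms}

\begin{prop}\label{prop:walk}
Let $N\ge0$ and $r\ge2$. Let $v_1,\dots,v_N$ be exchangeable positive random variables with deterministic sum $u$. Independently of them, let $a_1,\dots,a_r$ be positive random variables, each with mean $a$. Given all of these, let $\xi_i\sim N(0,v_iI)$ and $\zeta_j\sim N(0,a_jI)$ be independent, and set
\[
F=\{0,\ \xi_1,\ \xi_1+\xi_2,\ \dots,\ \xi_1+\dots+\xi_N\}+\bigcup_{i<j}\big([0,\zeta_i]+[0,\zeta_j]\big).
\]
Then
\[
\Exp\Vol(A-F)\le\Vol(A)+(2\sqrt u+r\sqrt a)\,w_1+4^r(N+1)^3(u+ra)\,w_2 .
\]
\end{prop}

\begin{proof}
Define $\varphi$ on $\R^{N+r}$ using the vectors $\xi_1,\dots,\xi_N,\zeta_1,\dots,\zeta_r$, and let
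\[
P=\{1\ge z_1\ge\dots\ge z_N\ge0\}\times[0,1]^r .
\]
Each point of $F$ is the image of a point of $P$ with at most two non-integer coordinates. Hence $\Vol(A-F)\le\varphi(P)$.

By exchangeability, all $N!$ orderings of $z_1,\dots,z_N$ give the same expected value of $\varphi$. Lemma \ref{lem:cut}(iii) yields $\Exp\varphi(P)\le\Exp\varphi(P_\pi)$. Here $\pi$ is an independent uniform permutation, and $P_\pi$ consists of the points of $[0,1]^{N+r}$ whose coordinates are constant on each cycle of $\pi$. If $\pi$ has $c(\pi)$ cycles, then $P_\pi$ is a copy of $[0,1]^d$ with $d=c(\pi)+r$, on which $\Sigma_{N+r}$ restricts to $\Sigma_d$. The associated vectors are the cycle sums of the $\xi_i$, together with the $\zeta_j$.

Given $\pi$ and the variances, these $d$ vectors are independent Gaussians, so Lemma \ref{lem:cube} applies almost surely. For independent Gaussians with variances $\alpha,\beta$, the one-vector and two-vector values of $w$ have means $\sqrt\alpha\,w_1$ and $\sqrt{\alpha\beta}\,w_2$.

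The mean number of $k$-cycles is $1/k$, and $\Exp\sqrt{v_1+\dots+v_k}\le\sqrt{ku/N}$. So the coefficient of $w_1$ is at most
\[
\sum_{k=1}^N\frac1k\sqrt{\frac{ku}N}+r\sqrt a\le2\sqrt u+r\sqrt a .
\]
In the last sum of Lemma \ref{lem:cube} the weights add up to at most $4^d$, and each $\sqrt{\alpha\beta}$ is at most $u+\sum_ja_j$. Finally, $\Exp4^{c(\pi)}=\binom{N+3}3\le(N+1)^3$.
\end{proof}

\subsection{Replacing the path by patches}

\paragraph{Sampling} Fix $s>0$ and $q\in[\frac12,1)$. Let $0=T_0<T_1<\cdots$ have independent exponential spacings of mean $s$. Let $N$ be independent, with $\Prob[N=k]=(1-q)q^k$ for $k\ge0$, and put $T=T_N$. Let $X_u=x+B_u$ be independent of these variables, and call $S_k=X_{T_k}$, $0\le k\le N$, the samples. We write $\LL=dx\otimes\Prob$, where $\Prob$ includes all randomness present. For a Borel set $D$, let $\Av(D)$ be the event that no sample lies in $D$.

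\paragraph{Patches} Let $\alpha$ have density $s^{-2}\alpha e^{-\alpha/s}$ on $(0,\infty)$. A \textbf{patch} is the random set, independent of the above,
\[
Q=\{p_1g_1+p_2g_2:\ p_1,p_2\ge0,\ |p|^2\le\alpha\}.
\]
Let $\theta$ be the uniform probability measure on $Q$. Let $R$ be the transition operator of one step $S_k\to S_{k+1}$. Its Fourier multiplier is $\widehat R(\omega)=1/(1+y)$, where $y=s|\omega|^2/2$.

Given $\alpha$, let $p,p'$ be independent uniform points of the quarter disc above. Then $|p|^2$ is uniform on $[0,\alpha]$, and so it is unconditionally exponential with mean $s$. Also $\Prob[\,|p-p'|^2\le v\mid\alpha]\le4v/\alpha$, so $|p-p'|^2$ stochastically dominates $|p|^2/4$. Therefore
\[
\Exp\widehat\theta=\widehat R,\qquad\Exp|\widehat\theta|^2=\Exp e^{-|p-p'|^2|\omega|^2/2}\le\frac1{1+y/4}.
\]
It follows that, for $\omega\neq0$,
\begin{equation}\label{eq:mult}
\frac{\Exp|\widehat\theta-\widehat R|^2}{1-q\widehat R}\le\left(\frac1{1+y/4}-\frac1{(1+y)^2}\right)\frac{1+y}y=\frac{7/4+y}{(1+y/4)(1+y)}\le4\widehat R .
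\end{equation}

\begin{prop}\label{prop:patch}
For every Borel set $D\supset A$,
\[
\LL\big[X[0,T]\text{ meets }A,\ \Av(D)\big]\le8\,\LL\big[\text{some sample lies in }A+Q,\ \Av(D)\big].
\]
\end{prop}

\begin{proof}
Let $\Pi$ be multiplication by the indicator of $D^c$, and put
\[
G=\sum_{k\ge0}\Pi(qR\Pi)^k,\qquad h=(1-q)G1 .
\]
Then $h(x)$ is the probability of $\Av(D)$ from $x$. It vanishes on $D$ and is at least $1-q$ elsewhere. On $L^2(D^c)$, the operator $G$ is the inverse of $\Pi(1-qR)\Pi$. Hence, for real $\phi\in L^2(\R^n)$,
\begin{equation}\label{eq:form}
0\le\langle\phi,G\phi\rangle=\sup_{v\in L^2(D^c)}\big(2\langle\phi,v\rangle-\langle v,(1-qR)v\rangle\big)\le\langle\phi,(1-qR)^{-1}\phi\rangle .
\end{equation}

\textbf{Step 1: a density of small energy.} Let $O$ be a bounded open neighbourhood of $A$. For $\kappa\geq0$ put
\[
e_\kappa(x)=\Exp\Big[e^{-\kappa\int_0^T1_O(X_u)du}\,;\ S_1,\dots,S_N\notin D\ \Big|\ N\ge1\Big].
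\]
Then $e_0=Rh$. Fix $\kappa>0$ and set $f=s\kappa1_Oe_\kappa$. We use the identity
\begin{equation}\label{eq:duhamel}
1-e^{-\kappa\int_0^T1_O(X_u)du}=\int_0^T\kappa1_O(X_u)\,e^{-\kappa\int_u^T1_O(X_v)dv}\,du .
\end{equation}
Given the past up to a time $u<T$, the remaining path and samples are a fresh copy started at $X_u$ and conditioned on $N\ge1$. The expected integral of a function $\phi$ along one step is $sR\phi$. Summing over the steps, we get
\[
Rh-e_\kappa=\sum_{k\ge0}(qR\Pi)^kRf=(R+qRGR)f .
\]
Put $m=\langle f,Rh\rangle<\infty$. Since $f,e_\kappa\ge0$,
\begin{equation}\label{eq:energy}
\langle f,(R+qRGR)f\rangle\le m .
\end{equation}
Moreover, since $G=\Pi+qGR\Pi$,
\begin{equation}\label{eq:mass}
\int_{\Av(D)}\Big(1-e^{-\kappa\int_0^T1_O(X_u)du}\Big)d\LL=q\langle\Pi1,(R+qRGR)f\rangle=q\langle G1,Rf\rangle=\frac{qm}{1-q}.
\end{equation}

\textbf{Step 2: two moments.} Define
\[
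Y=\sum_{k=0}^N\frac{(\theta*f)(S_k)}{h(S_k)}\quad\text{on }\Av(D),\qquad Y=0\quad\text{otherwise}.
\]
If $Y>0$, then $\Av(D)$ holds and some sample lies in $O+Q$. To compute moments, split the walk at the indices concerned and reverse its initial part. After summing over their lengths, the initial and final parts each contribute a factor $G1=h/(1-q)$, and the part between two indices $k\le l$ contributes $G$. Together with the factor $1-q$ in the law of $N$, this gives
\[
\int Y\,d\LL=\frac{\Exp\langle\theta*f,h\rangle}{1-q}=\frac m{1-q},\qquad\int Y^2d\LL\le\frac2{1-q}\Exp\langle\theta*f,G(\theta*f)\rangle .
\]
Write $\theta*f=Rf+\phi$, so that $\Exp\phi=0$. By (\ref{eq:form}), Plancherel's theorem and (\ref{eq:mult}), we have $\Exp\langle\phi,G\phi\rangle\le4\langle f,Rf\rangle$. With (\ref{eq:energy}) and $q\geq\frac12$,
\[
\Exp\langle\theta*f,G(\theta*f)\rangle\le\langle f,RGRf\rangle+4\langle f,Rf\rangle\le4m .
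\]
The Cauchy--Schwarz inequality now gives $8\,\LL[Y>0]\ge m/(1-q)$.

\textbf{Step 3: limits.} We have shown that the left side of (\ref{eq:mass}) is at most
\[
8\,\LL[\text{some sample lies in }O+Q,\ \Av(D)].
\]
A path in $\Av(D)$ that meets $A$ has $T>0$, because $D\supset A$, and so it spends positive time in $O$. Let $\kappa\to\infty$. Then let $O$ run through the $1/j$-neighbourhoods of $A$. The last limit is justified because $A+Q$ is compact and $\Exp(N+1)\Exp\Vol(O+Q)<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By scaling we may take $t=1$. Set
\[
\delta=\frac\eta2,\qquad M=\Big\lceil\frac{180}{\delta^2}\Big\rceil,\qquad s=\frac{\delta^2}{8M^2},\qquad q=1-s .
\]
Then $T$ has an atom at $0$ and density $qe^{-u}$ on $(0,\infty)$. Given $T=u>0$, the times $T_1,\dots,T_{N-1}$ form a Poisson process of rate $q/s$ on $[0,u]$. Given $N$ as well, the spacings are exchangeable.

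Take independent patches $Q_1,\dots,Q_M$. Put $D_0=A$ and $D_j=D_{j-1}\cup(A+Q_j)$.

\textbf{Step 1: hits detected by the patches.} Let $E(u)=\LL[\Av(D_M)^c\mid T=u]-\Vol(A)$. The set $-Q_j$ lies in a parallelogram with a vertex at $0$ whose sides, given $\alpha_j$, are independent Gaussians of variance $\alpha_j$. Since $\Exp\alpha_j=2s$, we can apply Proposition \ref{prop:walk} with $r=2M$ and $a=2s$. Here $r\sqrt a=\delta$, $ra\le1$, and $\Exp[(N+1)^3\mid T=u]\le Cs^{-3}(1+u)^3$. Thus, with $\Lambda=C\,16^Ms^{-3}$,
\begin{equation}\label{eq:E}
E(u)\le(2\sqrt u+\delta)\,w_1+\Lambda(1+u)^4w_2\qquad(u\ge0).
\end{equation}
In particular $\Exp E(T)\le3w_1+C\Lambda w_2$.

\textbf{Step 2: undetected hits.} Let $U_j=\LL[X[0,T]\text{ meets }A,\ \Av(D_j)]$. This sequence is nonincreasing. Proposition \ref{prop:patch}, applied conditionally on $Q_1,\dots,Q_j$, gives
\[
U_j\le8\,\LL[\Av(D_j)\setminus\Av(D_{j+1})].
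\]
Sum over $0\le j<M$. Since $\LL[\Av(D_0)^c]\ge\Vol(A)$, we obtain
\begin{equation}\label{eq:U}
MU_M\le8\,\LL[\Av(D_0)\setminus\Av(D_M)]\le8\Exp E(T)\le24w_1+C\Lambda w_2 .
\end{equation}

\textbf{Step 3: fixing the time.} For $u\ge1$,
\[
H_A(1)\le H_A(u)\le\Vol(A)+E(u)+\LL[X[0,T]\text{ meets }A,\ \Av(D_M)\mid T=u].
\]
Average over $u\in[1,1+\delta]$, where the density of $T$ is at least $1/15$. The last term averages to at most $15U_M/\delta$. By (\ref{eq:E}) and (\ref{eq:U}),
\[
H_A(1)\le\Vol(A)+\Big(2+2\delta+\frac{360}{\delta M}\Big)w_1+C\Lambda w_2\le\Vol(A)+2(1+\eta)w_1+C\Lambda w_2 .
\]
Finally, $C\Lambda\le\exp(C/\eta^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pockets}]
Use coordinates $(a,b)\mapsto y+ag_1+bg_2$ on the planes parallel to $L=\operatorname{span}(g_1,g_2)$. By Fubini's theorem,
\[
w(g_1)=|g_1\wedge g_2|\int_{L^\perp}\int_\R b_0\big(A\cap(y+bg_2+\R g_1)\big)\,db\,dy,
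\]
and likewise for $w(g_2)$. A component not counted in $\Poc(A,\rho)$ projects onto an interval of length more than $\rho$ in one of the two coordinates. It therefore contributes at least $\rho$ to one of the two inner integrals. Hence $\Poc(A)\le\Poc(A,\rho)+2w_1/\rho$.

Take $L_\eta=4C_{\eta/4}/\eta$ and $\rho=L_\eta\sqrt t$, and write $e=H_A(t)-\Vol(A)$. Theorem \ref{thm:main} with $\eta/4$ gives
\[
e\le(1+\eta/2)\,2\sqrt t\,w_1+C_{\eta/4}\,t\Poc(A,\rho).
\]
By hypothesis $2\sqrt t\,w_1\le e/(1+\eta)$, so the first term is at most $(1-\eta/4)e$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eigen}]
Write $\lambda=\lambda_1(\Omega)$. By the spectral theorem for the Dirichlet Laplacian,
\[
\int_\Omega\big(1-\psi_{\partial\Omega}(x,t)\big)\,dx=\langle1,e^{t\Delta/2}1\rangle_{L^2(\Omega)}\le e^{-\lambda t/2}\Vol(\Omega).
\]
Theorem \ref{thm:main} with $t=2/\lambda$ and $\eta=1$ then gives
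\[
(1-e^{-1})\Vol(\Omega)\le C\lambda^{-1/2}\Per(\partial\Omega)+C\lambda^{-1}\Poc(\partial\Omega).
\]
One of the terms on the right is at least half of the left side. Solve for $\lambda$ in each case.
\end{proof}

\section{Appendix B: estimates at a single data point}

\subsection{A comparison in logarithmic time}

Let $\Gamma$ be the matrix with columns $g_1,g_2,g_3$, and let $\triangle=\{p\in\R^3:p_i\ge0,\ \sum p_i=1\}$. Thus $\triangle_\sigma(x)=x+\sigma\Gamma\triangle$. Fix a closed square $P_0\subset\triangle$ that does not contain the centroid.

\begin{prop}\label{prop:local}
Divide $P_0$ into $m^2$ equal squares, and let $P$ be one of them. For closed $A\subset\R^n$, $x\in\R^n$ and $0<a<b$,
\[
\int_0^\infty\Prob\Big[x+B_u\in A\text{ for some }u\in(a,b)\cap[\sigma^2,e^{2/m^2}\sigma^2]\Big]\frac{d\sigma}\sigma
\le C\int_{\sqrt a}^{\sqrt{3b}}\Prob\big[(x+\sigma\Gamma P)\cap A\ne\emptyset\big]\frac{d\sigma}\sigma .
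\]
\end{prop}

\begin{proof}
Take $x=0$ and put $\lambda=m^2$. The process $X_r=e^{-r}B_{e^{2r}}$ is a stationary Ornstein--Uhlenbeck process with correlation $e^{-|r-r'|}$. The Markov process $(r,X_r)$ preserves the measure $dr\otimes\gamma$, where $\gamma$ is the standard Gaussian measure. Integrals and inner products of functions on $\R\times\R^n$ refer to this measure. Let $U$ be the transition operator of this process over an independent exponential time of rate $\lambda$.

\textbf{Step 1.} For an open $O\supset A$, let $\widetilde O=\{(r,y):a<e^{2r}<b,\ e^ry\in O\}$. This set has finite measure. Let $J$ be the time spent in $\widetilde O$ before the exponential clock rings. As functions of the starting point, put
\[
v_\kappa=\Exp[1-e^{-\kappa J}],\qquad f=\frac\kappa\lambda1_{\widetilde O}\,(1-v_\kappa).
\]
The analogue of (\ref{eq:duhamel}) and the Markov property give $Uf=v_\kappa\le1$. Hence
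\begin{equation}\label{eq:locenergy}
\langle f,Uf\rangle\le\int f=\int v_\kappa .
\end{equation}
The clock exceeds $1/\lambda$ with probability $e^{-1}$. Substituting $\sigma=e^r$, we see that $\lim_{\kappa\to\infty}\int v_\kappa$ is at least $e^{-1}$ times the left side of the proposition.

\textbf{Step 2.} Choose a smooth probability density $\chi$ supported in $P$, with $\chi\le Cm^2$ and $\int|\nabla\chi|\le Cm$. Gradients in $p$ are taken within the plane of $\triangle$. Write $\ell(p)=\log|p|$ and $\bar p=p/|p|$, and define
\[
Y(r,\Gamma)=\int f\big(r+\ell(p),\Gamma\bar p\big)\chi(p)\,dp .
\]
We have $\frac13\le|p|^2\le1$ on $\triangle$. So $Y>0$ implies that $a<e^{2r}<3b$ and that $e^r\Gamma P$ meets $O$. Also $\int\Exp Y\,dr=\int f$, since $\Gamma\bar p$ is standard Gaussian.

Let $f_k(\omega)\in L^2(\gamma)$ be the unitary Fourier transform in $r$ of the degree-$k$ Hermite component of $f$. The vectors $\Gamma\bar p$ and $\Gamma\bar p'$ have correlation $\langle\bar p,\bar p'\rangle$. By the formulas of Mehler and Plancherel,
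\[
\int\Exp Y^2dr=\sum_{k\ge0}\int\Lambda_k(\omega)\|f_k(\omega)\|^2d\omega,\qquad
\langle f,Uf\rangle=\sum_{k\ge0}\int\frac{\lambda(\lambda+k)}{(\lambda+k)^2+\omega^2}\|f_k(\omega)\|^2d\omega,
\]
where
\[
\Lambda_k(\omega)=\iint e^{i\omega(\ell(p)-\ell(p'))}\langle\bar p,\bar p'\rangle^k\chi(p)\chi(p')\,dp\,dp'=\Big\|\int e^{i\omega\ell(p)}\,\bar p^{\otimes k}\chi(p)\,dp\Big\|^2 .
\]

\textbf{Step 3.} On $\triangle$ we have $0\le\langle\bar p,\bar p'\rangle\le e^{-c|p-p'|^2}$. The first expression for $\Lambda_k$ gives
\[
\Lambda_k(\omega)\le\min(1,C\lambda/k)\le\frac{C\lambda}{\lambda+k}.
\]
The gradient of $\ell$ vanishes only at the centroid, so $V=\nabla\ell/|\nabla\ell|^2$ is smooth near $P_0$. For $\omega\ne0$, write $e^{i\omega\ell}=(i\omega)^{-1}V\cdot\nabla e^{i\omega\ell}$ in the second expression and integrate by parts. The tensor $\bar p^{\otimes k}$ has norm $1$. Its derivative in any direction has norm $\sqrt k\,|\partial\bar p|$, because $\partial\bar p\perp\bar p$. Therefore
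\[
\Lambda_k(\omega)\le\frac{C(m+\sqrt k)^2}{\omega^2}\le\frac{C\lambda(\lambda+k)}{\omega^2}.
\]
Use the first bound when $|\omega|\le\lambda+k$, and the second otherwise. Together with (\ref{eq:locenergy}), they give $\int\Exp Y^2dr\le C\langle f,Uf\rangle\le C\int f$. By Cauchy--Schwarz,
\[
\int v_\kappa=\int f\le C\int\Prob[Y>0]\,dr\le C\int_{\sqrt a}^{\sqrt{3b}}\Prob[\sigma\Gamma P\text{ meets }O]\frac{d\sigma}\sigma .
\]
Let $\kappa\to\infty$, and then let $O$ run through the $1/j$-neighbourhoods of $A$. Since $\sigma\Gamma P$ is compact and $A$ is closed, dominated convergence finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:triangle} and \ref{thm:nets}}

\begin{proof}[Proof of Theorem \ref{thm:triangle}]
Take $m=1$ in Proposition \ref{prop:local}. If the path visits $A$ at a time $u\in(a,b)$, then the event on the left occurs for all $\sigma\in[\sqrt u/e,\sqrt u]$. This interval has measure $1$ for $d\sigma/\sigma$. So the left side is at least the probability of a visit during $(a,b)$. Use $P_0\subset\triangle$, and let $a\downarrow0$ and $b\downarrow t$. There is no visit at time $0$, because $x\notin A$.
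\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nets}]
We may assume $K\sqrt t\le\sigma_0$. Let $m=\lfloor\sigma_0/\sqrt t\rfloor$, so that $m\ge\sigma_0/(2\sqrt t)\ge K/2$. Given $\sigma\in[\sigma_0,2\sigma_0]$, the mean of $\psi_A(x+\sigma g,t)$ is the probability that $x+B$ visits $A$ during $[\sigma^2,\sigma^2+t]$. This interval lies in $[\sigma^2,e^{2/m^2}\sigma^2]$ and in $(a,b)=(\sigma_0^2/2,6\sigma_0^2)$.

Apply Proposition \ref{prop:local} and average over the $m^2$ squares. For fixed $\sigma$, let $Z=\{p\in P_0:x+\sigma\Gamma p\in A\}$. Almost surely $\Gamma$ is injective on $P_0$, and $Z$ contains no grid node, since $A$ has measure zero. By the argument for (\ref{eq:grid}), applied to the $2(m-1)$ interior grid lines, $Z$ meets at most $K^2+2mK$ squares. Hence
\[
\Exp\psi_A(x+\sigma g,t)\le C\,\frac{K^2+2mK}{m^2}\le C\,K\,\frac{\sqrt t}{\sigma_0}.
\]

The zero set of a polynomial of degree $d$ has at most $d$ components in a segment. By Milnor's bound \cite{Milnor}, it has at most $d(2d-1)$ components in a plane. A component in a parallelogram either is a component in the plane or meets one of the four sides. So there are at most $d(2d-1)+4d\le(3d)^2$ of them.

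For a ReLU network, proceed layer by layer. On a closed convex piece where the earlier layers are affine, layer $l$ introduces at most $n_l$ affine cuts. These produce at most $n_l+1$ convex pieces in dimension one, and at most $(n_l+1)^2$ in dimension two. On each final piece the network $f$ is affine, so $\mathcal N$ is the union of the $\binom k2$ convex sets $\{f_i=f_j\ge f_{i'}\text{ for all }i'\}$. Thus $\mathcal N$ has slice complexity at most $k^2\prod_l(n_l+1)$.
\end{proof}

\end{document}
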